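# Termination and Bias of Trajectory-Conditioned Sampling in Coupled Gaussian Process Surrogates: Application to Rough Matérn Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The uncertainty of coupled Gaussian process (GP) surrogates can be propagated by running the coupling iteration on an exact posterior sample, until two successive iterates differ by at most $\varepsilon$. This work determines what that reference method returns for Matérn kernels of smoothness $\nu<1$, including the exponential kernel. The iteration almost surely fails to converge, and the stopping test is passed only by coincidence. We obtain the joint limit law of the iteration count and the output, from every starting point outside the design. The result is then applied to contractive solvers trained on grids of mesh $h$, with interface dimension $d$. As $\varepsilon\to0$ and then $h\to0$, the iteration count is exponential on the scale $(h^\nu/\varepsilon)^d$. The output has an explicit non-Gaussian law that no Gaussian constant-offset scheme reproduces. In a scalar example, its variance is $(3-\sqrt2)/4\approx40\%$ of the variance of the sampled fixed points.

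## 1. Introduction

A partitioned multiphysics simulation passes interface data between solvers until two successive iterates agree within a tolerance. When the solvers are expensive, each can be replaced by a GP surrogate [2, 3]. Abboud, de Lambert, Garnier and Leturcq [1] describe two practical ways to propagate the resulting uncertainty. Their reference method (Method 2) draws each surrogate value conditionally on all earlier draws. Their cheaper method (Method 3) adds Gaussian offsets to the posterior means. They bound the dispersion of Method 3, expect the methods to agree when the iterates stay within a correlation length of the mean path, and observe close agreement for $\nu=5/2$. Their variance bounds also allow $\nu<1$. In that range the sample path iterated by Method 2 is never a contraction, however dense the design. This raises a question: does the reference method stop, and what does it return? We show that, for dense designs, it returns a point close to a fixed point of the sample, but selects that point with a bias caused by the stopping rule. Relative to the uncertainty being estimated, the bias persists as the tolerance and the mesh vanish.

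The closest probabilistic work concerns compositions of independent rough processes [4, 5]. Here the same sample is reused at every step, a setting raised as a question for Brownian motion by Kloeckner and Mihalache [6]. Our tools are the local time estimates of Berman, Pitt and Xiao [7–9], the spectral decomposition of Lasota, Li and Yorke [10], and the approach to hitting times of Hirata, Saussol and Vaienti [11]. The contributions are the stopping law (Theorem 1), its dense-design limit (Theorem 2), and the comparison of the two methods (Corollary 1).

## 2. General Methodology

This section keeps the training designs fixed. We formulate the stopped iteration, prove that rough surrogates regularize densities, and deduce the limit law as the tolerance vanishes.

### 2.1 Coupled surrogates and the stopping rule

**Interface space.** Consider $C\ge1$ solvers $S_c:\mathcal X_c\to\mathcal X_{c+1}$, where $\mathcal X_c=[0,1]^{d_c}$ and $\mathcal X_{C+1}=\mathcal X_1=\mathcal U$. Put $d=d_1=d_{C+1}$. Transfer operators are regarded as part of the solvers.

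**Definition 1 (Coupled surrogates).** The surrogates $f=(f_1,\dots,f_C)$ are independent GP posteriors with continuous paths. The prior of $f_c$ is centered, with a kernel given by a finite sum $\sum_jB_j\kappa_j$. Here $B_j\succeq0$, $\sum_jB_j\succ0$, and the $\kappa_j$ are isotropic Matérn kernels of smoothness $\nu$. The prior is conditioned on the exact values of $S_c$ on a finite design $X_c$.

Let $\mathcal E$ be the event that each $f_c$ maps $\mathcal X_c$ into the interior of $\mathcal X_{c+1}$. On $\mathcal E$, set $T=f_C\circ\dots\circ f_1$.

**Assumption 1 (Rough kernels).** We have $0<\nu<1$, $\nu d_{c+1}<d_c$ for all $c$, and $\mathbb P(\mathcal E)>0$.

The condition on dimensions is automatic when they are all equal.

**Definition 2 (Stopped iteration).** Fix a norm $\|\cdot\|$ on $\mathbb R^d$, and let $\omega$ be the volume of its unit ball. Given $u_0$, set
$$u_{m+1}=T(u_m),\qquad M_\varepsilon=\inf\{m\ge1:\|u_m-u_{m-1}\|\le\varepsilon\}.$$

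By successive conditioning, Method 2 generates a sequence with exactly this law. It returns $u_{M_\varepsilon}$.

**Notation.** The letter $K$ denotes deterministic constants, and $Z$ denotes almost surely finite random constants. Neither depends on $\varepsilon$, and both may change from line to line. The Euclidean norm is $|\cdot|$, and $\|\cdot\|_\alpha$ is the full Hölder norm.

**Properties of the kernels.** Let $H$ be the reproducing kernel Hilbert space of one prior, with input dimension $p$. Its norm is equivalent to the Sobolev norm of order $\nu+p/2$. Prior increments have variance at most $K|x-x'|^{2\nu}$. The same is therefore true of posterior increments, and
$$|g(x)-g(x')|\le K\|g\|_H|x-x'|^\nu\qquad(g\in H).\tag{1}$$
Fix a smooth $\chi$ supported in the open unit ball with $\chi(0)=1$, and put $\chi_{x,r}=\chi((\cdot-x)/r)$. For $r\le1/2$ and any output vector $e$, (1) and scaling give
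$$K^{-1}r^{-\nu}|e|\le\|\chi_{x,r}e\|_H\le Kr^{-\nu}|e|.\tag{2}$$
It follows that, for finite $F$ and $r\le\min(1/2,\operatorname{dist}(x,X_c\cup F))$,
$$\operatorname{Cov}\big(f_c(x)\mid f_c|_F\big)\succeq K^{-1}r^{2\nu}I.\tag{3}$$
Indeed, the conditional variance of $e\cdot f_c(x)$ is the least squared dual norm of a functional $g\mapsto e\cdot g(x)+\sum_{x'\in X_c\cup F}e_{x'}\cdot g(x')$. Each such functional takes the value $|e|^2$ at $\chi_{x,r}e$. The constants in (1)–(3) do not depend on the design.

### 2.2 Occupation densities of rough surrogates

The estimates below are uniform in a correlation length $a$, because Section 3 lets this length vanish.

**Definition 3 (Rough field).** Let $0<a\le1$, $\nu q<p$ and $\langle s\rangle=\min(1,s/a)$. Let $f$ be a continuous $\mathbb R^q$-valued Gaussian field on a union of unit lattice cubes of $\mathbb R^p$. It is *rough at scale $a$* if there is a set $X$, with at most $K_0$ points in any ball of radius $a$, such that
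$$\mathbb E|f(x)-f(x')|^2\le K_0\langle|x-x'|\rangle^{2\nu},\qquad 
\operatorname{Cov}(f(x)\mid f|_F)\succeq K_0^{-1}\langle\operatorname{dist}(x,X\cup F)\rangle^{2\nu}I.$$
The first bound is required within each unit cube, and the second for all finite $F$.

By (1) and (3), each $f_c$ is rough at scale $1$. Let $\tau$ be the largest number of directions in $\mathbb R^p$ with mutual angles at least $60^\circ$. We fix positive exponents, common to all surrogates, such that
$$\gamma_0<1,\qquad \nu\big(q+(1+\tau)\gamma_0\big)<p,\qquad \nu\beta<\alpha<\beta<\min(\gamma_0,\nu^C).$$

The first lemma adapts the classical moment computation [7–9] to a field pinned at design points.

**Lemma 1 (Occupation densities).** Let $f$ be rough at scale $a$, and let $Q$ be a subcube of side $r$ of one of its unit cubes. Let $\eta$ be a finite measure on some space. Let $S$ and $b$ be measurable maps from that space to $Q$ and $\mathbb R^q$, with $S_*\eta\le\mathrm{Leb}$. Then $(f\circ S+b)_*\eta$ almost surely has a continuous density $\ell$. For $\gamma<\gamma_0$, $n\ge1$ and any cube $Q'$ of side at most $3$,
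$$\big(\mathbb E\|\ell\|_{C^\gamma(Q')}^n\big)^{1/n}\le Kr^p\langle r\rangle^{-\nu(q+\gamma_0)}.\tag{4}$$
The constant depends only on $K_0$, $n$, the dimensions and the exponents.

*Proof.* Take $n$ even. Let
$$Y=\iint\Phi(\xi)e^{i\xi\cdot(f\circ S+b)}\,d\eta\,d\xi,$$
where $\Phi$ is integrable and $|\Phi(\xi)|\le(1+|\xi|)^{\gamma_0}$. If $\Gamma$ is the covariance of $(f(x_1),\dots,f(x_n))$, then
$$\mathbb E|Y|^n\le\int_{Q^n}\int\prod_j(1+|\xi_j|)^{\gamma_0}e^{-\xi^\top\Gamma\xi/2}\,d\xi\,dx
=K\int_{Q^n}\frac{\mathbb E\prod_j(1+|\Xi_j|)^{\gamma_0}}{\sqrt{\det\Gamma}}\,dx,$$
with $\Xi\sim\mathcal N(0,\Gamma^{-1})$.

Put $a'=\min(a,r)$ and $w(s)=\min(1,s/a')$, so that $\langle s\rangle\ge\langle r\rangle w(s)$. Define
$$w_j=w\big(\operatorname{dist}(x_j,X\cup\{x_i\}_{i\ne j})\big),\qquad \bar w_j=w\big(\operatorname{dist}(x_j,X\cup\{x_i\}_{i<j})\big).$$
The determinant of $\Gamma$ is the product of the determinants of the successive conditional covariances. The covariance of $\Xi_j$ is the inverse of that of $f(x_j)$ given all the other values. By Hölder's inequality, the last integrand is therefore at most
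$$K\langle r\rangle^{-n\nu(q+\gamma_0)}\prod_j\bar w_j^{-\nu q}w_j^{-\nu\gamma_0}.$$

If $w_j\ne\bar w_j$, then $x_j$ has a nearest neighbor $x_i$ with $i>j$, and $w_j\ge\bar w_i$. A point is a nearest neighbor of at most $\tau$ others. Hence $\prod w_j\ge\prod\bar w_j^{1+\tau}$.

At most $K(r/a')^p$ points of $X\cup\{x_i\}_{i<j}$ lie within $a'$ of $Q$. For any $s<p$, each adds at most $K(a')^p$ to $\int_Q\bar w_j^{-s}dx_j$, so this integral is at most $Kr^p$. Integrating over $x_n,\dots,x_1$ in turn bounds $\|Y\|_{L^n}$ by the right side of (4).

Now convolve the image measure with a Gaussian of variance $t$. By Fourier inversion, the bound applies to the values of the resulting density and to its $\gamma_0$-Hölder quotients. Kolmogorov's criterion gives (4) for these densities, uniformly in $t$. Fatou's lemma and the Arzelà–Ascoli theorem allow us to let $t\to0$. ∎

The next lemma shows that transport by a rough field raises the Hölder exponent of a density.

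**Lemma 2 (Gain of regularity).** Let $f$ be rough at scale $a$. Let $Q_0$ be one of its unit cubes, and let $Q'$ be a unit cube of $\mathbb R^q$. Write $P_f\varphi$ for the density of $f_*(\varphi\,dx)$. There are $\varsigma>0$ and $Z$ such that
$$\|P_f\varphi\|_{C^\beta(Q')}\le Z\|\varphi\|_{C^\alpha(Q_0)},\qquad \sup_{Q'}P_f\mathbf 1_Q\le Zr^\varsigma\tag{5}$$
for all $\varphi\in C^\alpha(Q_0)$ and all dyadic $Q\subset Q_0$ of side $r$. Every moment of $Z$ is bounded uniformly in $a$, $Q_0$ and $Q'$.

*Proof.* Choose $\vartheta\in(\nu,\alpha/\beta)$. Then choose $\gamma\in(\beta,\gamma_0)$ and $t>0$ such that
$$\nu\gamma_0+(q+1)t\le\vartheta\gamma,\qquad\varsigma:=p-\nu(q+\gamma_0)-t>0.$$
Write $\ell_Q=P_f\mathbf 1_Q$, and let $Q''$ be the cube of side $3$ concentric with $Q'$. For $r\le a$, Kolmogorov's criterion gives $\|\operatorname{diam}f(Q)\|_{L^n}\le K\langle r\rangle^\nu$. Sum this estimate and (4) over dyadic cubes, using moments of order $n>p/t$. We obtain, simultaneously for all $Q$,
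$$\|\ell_Q\|_{C^\gamma(Q'')}\le Zr^{p-t}\langle r\rangle^{-\nu(q+\gamma_0)},$$
and $\operatorname{diam}f(Q)\le R:=Zr^{-t}\langle r\rangle^\nu$ whenever $r\le a$. Since $\langle r\rangle\ge r$, the second bound in (5) follows.

For $y\in Q'$, let $N_r(y)$ count the dyadic cubes of side $r$ with $y\in f(Q)$. We claim that
$$r^pN_r(y)\le Zr^{-qt}\langle r\rangle^{\nu q}.$$
If $r>a$ or $R>1$, this follows from $r^pN_r(y)\le1$. Otherwise the counted cubes lie in $f^{-1}(\bar B(y,R))$, whose volume is at most $KR^q\sup_{Q''}\ell_{Q_0}$.

The density $\ell_Q$ vanishes outside $f(Q)$. Summing over cubes of side $r$ therefore gives
$$\sum_Q|\ell_Q(y)-\ell_Q(y')|\le Zr^{-(q+1)t-\nu\gamma_0}|y-y'|^\gamma\le Z\big(r^{-\vartheta}|y-y'|\big)^\gamma.$$
The sum is also at most $2\sup_{Q'}\ell_{Q_0}$, so the last exponent $\gamma$ can be replaced by $\beta$.

Write $\varphi=\sum_{j\ge0}\varphi_j$, where $\varphi_j$ is constant on dyadic cubes of side $2^{-j}$ and $\|\varphi_j\|_\infty\le K2^{-j\alpha}\|\varphi\|_\alpha$. Then
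$$\|P_f\varphi_j\|_\beta\le Z2^{-j(\alpha-\vartheta\beta)}\|\varphi\|_\alpha,$$
which is summable. ∎

### 2.3 Theoretical analysis of the stopping rule

**Objective and strategy.** We first describe the densities on which the iterates settle and construct a measure on the fixed points of $T$. We then analyze the stopping rule for a stationary start. Finally, a resampling argument passes to the deterministic start used in practice. Statements about $T$ hold almost surely on $\mathcal E$.

Let $P=P_{f_C}\cdots P_{f_1}$ be the operator that transports densities by $T$. We use the standard interpolation inequality on a unit cube,
$$\|\psi\|_\alpha\le K\|\psi\|_{L^1}^{\theta}\|\psi\|_\beta^{1-\theta},\tag{6}$$
where $\theta\in(0,1)$ is deterministic. We also use the following theorem [10]. Suppose a Markov operator on $L^1$ has a compact set that attracts the iterates of every density. Then it permutes finitely many densities $g_i$ with disjoint supports, and there is a bounded linear map $\Pi$ onto their span such that $P^m(I-\Pi)\to0$ strongly.

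**Proposition 1 (Limiting densities).** The operator $P$ has such a decomposition, with $g_i\in C^\alpha(\mathcal U)$. Moreover,
$$\|P^m\varphi\|_\alpha\le Z\|\varphi\|_\alpha^{(1-\theta)^m}\quad\text{if }\|\varphi\|_{L^1}\le1,\tag{7}$$
$$\|P^m(I-\Pi)\varphi\|_\alpha\le Ze^{-m/Z}\|\varphi\|_\alpha.\tag{8}$$
For each cycle $O$ of the permutation, $g_O=|O|^{-1}\sum_{i\in O}g_i$ is an ergodic invariant density.

*Proof.* By Lemma 2, $P$ maps $C^\alpha$ boundedly into $C^\beta$, so it is compact on $C^\alpha$. By (6), $\|P\varphi\|_\alpha\le Z\|\varphi\|_\alpha^{1-\theta}$ when $\|\varphi\|_{L^1}\le1$. Iteration gives (7).

Thus a closed ball of $C^\alpha$ absorbs all Hölder densities, and hence attracts all densities in $L^1$. The theorem of [10] applies, and the $g_i$ belong to this ball because they are periodic.

If $N$ is the order of the permutation, then $\Pi=\lim_mP^{Nm}$. So $\Pi$ is a positive, integral-preserving projection that commutes with $P$. The compact operator $P(I-\Pi)$ has no eigenvalue of modulus at least $1$, which proves (8).

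Finally, if $E$ is an invariant set, then $\mathbf 1_Eg_O$ is fixed by $P$ and $\Pi$. It is therefore a multiple of $g_O$, which proves ergodicity. ∎

Let $\mathcal B_O$ be the set of points whose empirical orbit distributions converge weakly to $g_O\,dx$. These sets are disjoint and satisfy $T^{-1}\mathcal B_O=\mathcal B_O$. By Birkhoff's theorem, $\mathcal B_O$ contains almost every point of $\{g_O>0\}$.

**Lemma 3 (Measure on the fixed points).** For every $\varphi\in C(\mathcal U)$, the image of $\varphi\,dx$ under $x\mapsto T(x)-x$ has a continuous density $L_\varphi$. The formula $\Lambda(\varphi)=L_\varphi(0)$ defines a finite measure carried by the fixed points of $T$. For $F\in C_c(\mathcal U\times\mathbb R^d)$,
$$\varepsilon^{-d}\int F\Big(x,\frac{T(x)-x}{\varepsilon}\Big)dx\longrightarrow\iint F(x,v)\,\Lambda(dx)\,dv.\tag{9}$$
If $|O|\ge2$, then $\Lambda(g_O)=0$.

*Proof.* Condition on $f_1,\dots,f_{C-1}$. Their composition $S$ (the identity if $C=1$) sends Lebesgue measure to a measure with bounded density. Lemma 1, applied to $f_C$ with $b(x)=-x$, gives $L_\varphi$ for a countable dense family containing $1$. The bound $|L_\varphi|\le\|\varphi\|_\infty L_1$ extends it to all $\varphi$.

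The functional $\Lambda$ is positive and vanishes on functions supported away from the fixed points. Formula (9) is immediate for product functions. It extends by uniform approximation, since $L_1$ is bounded.

Suppose that $T(x)=x$ and $g_i(x)>0$. Choose a neighborhood $V$ of $x$ on which $g_i>0$. Then $\int_VPg_i=\int_{T^{-1}V}g_i>0$. Disjointness of the supports forces $Pg_i=g_i$. ∎

When $\Lambda\neq0$, the measure $\Lambda/\Lambda(\mathcal U)$ is the limit of the uniform distribution on the states that pass the stopping test. It is thus the natural distribution of the fixed points of the sample.

Put $\lambda_O=\omega\Lambda(g_O)$. On the one-point compactification of $[0,\infty)\times\mathcal U$, define
$$\mathsf L_O=\mathrm{Exp}(\lambda_O)\otimes\frac{g_O\Lambda}{\Lambda(g_O)}\qquad\text{if }\lambda_O>0,$$
where $\mathrm{Exp}(\lambda)$ has rate $\lambda$. If $\lambda_O=0$, let $\mathsf L_O$ be the unit mass at infinity. A run that never stops is also assigned to infinity.

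**Proposition 2 (Stationary start).** Fix $T$ and draw $u_0$ with density $g_i$, where $i\in O$. Then $(\varepsilon^dM_\varepsilon,u_{M_\varepsilon})$ converges in law to $\mathsf L_O$.

*Proof.* If $\lambda_O=0$, a union bound gives
$$\mathbb P(\varepsilon^dM_\varepsilon\le t)\le|O|\,t\,\varepsilon^{-d}\int_{\|v\|\le\varepsilon}L_{g_O}(v)\,dv\to0.$$
Otherwise $g=g_i$ is invariant, by Lemma 3. Put $\mu=g\,dx$. We show that the points
$$\big(\varepsilon^dm,\ u_m,\ (u_{m+1}-u_m)/\varepsilon\big),\qquad m\ge0,$$
converge to a Poisson process of intensity $dt\otimes g\Lambda\otimes dv$. Taking the first point with $\|v\|\le1$ then proves the proposition.

Let $F(t,x,v)\ge0$ be Lipschitz and supported in $\{t\le R,\ |v|\le R\}$. Set
$$\psi_m(x)=1-e^{-F(\varepsilon^dm,\,x,\,(T(x)-x)/\varepsilon)},\qquad E=\{x:|T(x)-x|\le R\varepsilon\}.$$
Then $0\le\psi_m\le\mathbf 1_E$ and $\mathrm{Leb}(E)\le Z\varepsilon^d$. Since $\alpha<\nu^C$, the map $T$ is $\alpha$-Hölder, and $\|\psi_m\|_\alpha\le Z/\varepsilon$.

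We first exclude short returns to $E$. If $Q$ is a dyadic cube of side in $[\varepsilon,2\varepsilon)$, then $E\cap T^{-1}Q$ is covered by a bounded number of such cubes. Apply the second bound in (5) to $f_1$, and use that the other transport operators are bounded on $L^\infty$. This gives $P(\mathbf 1_Eg)\le Z\varepsilon^\varsigma$ almost everywhere. By (7), the functions $P^j1$ are uniformly bounded. Hence
$$\mu(E\cap T^{-j}E)=\int_EP^j(\mathbf 1_Eg)\le Z\varepsilon^{d+\varsigma}\qquad(j\ge1).\tag{10}$$

Let $I_m=\int\prod_{j\ge0}(1-\psi_{m+j}\circ T^j)\,d\mu$ and $k=\lceil(\log\varepsilon)^2\rceil$. By invariance,
$$I_{m+1}-I_m=\int\psi_m\prod_{j\ge1}(1-\psi_{m+j}\circ T^j)\,d\mu.$$
By (10), deleting the factors with $j<k$ costs at most $Zk\varepsilon^{d+\varsigma}$. Since $0\le\psi_mg\le g$, we have $\Pi(\psi_mg)=\mu(\psi_m)g$. By (8), the remaining integral is therefore within $Ze^{-k/Z}/\varepsilon$ of $\mu(\psi_m)I_{m+k}$. Also $|I_{m+k}-I_{m+1}|\le k\mu(E)$. Thus, uniformly in $m$,
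$$I_m=(1-\mu(\psi_m))I_{m+1}+o(\varepsilon^d).$$
We have $I_m=1$ for $m>R\varepsilon^{-d}$. Iterating, and using (9) with the Lipschitz dependence on $t$, we find
$$I_0=\prod_m(1-\mu(\psi_m))+o(1)\longrightarrow\exp\Big(-\iiint(1-e^{-F})\,dt\,g\,d\Lambda\,dv\Big).$$
This is the required convergence of Laplace functionals. ∎

**Theorem 1 (Law of the stopped iteration).** Under Assumption 1, fix any $u_0\in\mathcal U\setminus X_1$. Almost surely on $\mathcal E$, the sequence $(u_m)_{m\ge1}$ does not converge, and it visits $\{g_O>0\}$ for exactly one cycle $O=O(f)$. As $\varepsilon\to0$,
$$\operatorname{Law}\big(\varepsilon^dM_\varepsilon,\ u_{M_\varepsilon}\mid\mathcal E\big)\Longrightarrow\mathbb E\big[\mathsf L_{O(f)}\mid\mathcal E\big].$$

*Proof.* **Step 1: resampling near $u_0$.** Put $r=\varepsilon^2$ and $B=B(u_0,r)$. For small $\varepsilon$, the functions $\chi_{u_0,r}e$ vanish on $X_1$. They therefore belong to the Cameron–Martin space of the posterior. Projection onto their span gives
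$$f_1=f_1^\circ+\chi_{u_0,r}\Xi,$$
where $\Xi$ is a centered Gaussian vector, determined by $f_1$ and independent of $f_1^\circ$. Its covariance is the inverse Gram matrix, which is comparable to $r^{2\nu}I$ by (2).

Replace $\Xi$ by an independent copy, and denote the resulting objects by primes. Then $f'$ has the law of $f$, and $\|f'-f\|_\infty\to0$ in probability. Since $\mathcal E$ is an open condition, $\mathbb P(\mathcal E\,\triangle\,\mathcal E')\to0$. Moreover, $T'=T$ outside $B$.

Set $v_m=T^{m-1}(u_1')$ for $m\ge1$. Given $f$, the vector $f_1'(u_0)$ has a Gaussian density of $C^1$ norm at most $\varepsilon^{-K}$. Discard the event, of vanishing probability on $\mathcal E$, that this vector leaves $\mathcal X_2$. By Lemma 2, $v_1$ then has a conditional subprobability density $\varphi_\varepsilon$ with $\|\varphi_\varepsilon\|_\alpha\le Z\varepsilon^{-K}$.

**Step 2: the two orbits coincide.** Let $k=\lceil(\log\varepsilon)^2\rceil$ and $n=\lceil\varepsilon^{-d}|\log\varepsilon|\rceil$. By (7), there is a deterministic $m_0$ such that $v_m$ has conditional density at most $Z\varepsilon^{-1/2}$ for all $m\ge m_0$. Hence
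$$\mathbb P\big(v_m\in B\text{ for some }m\in[m_0,n]\mid f\big)\le Zn\varepsilon^{2d-1/2}\to0,$$
$$\mathbb P\big(\|v_{m+1}-v_m\|\le\varepsilon\text{ for some }m\in[m_0,k]\mid f\big)\le Zk\varepsilon^{d-1/2}\to0.$$

It remains to treat the first $m_0$ steps. By (3), a surrogate queried at a new point outside its design returns a value that has a density, given all earlier queries. By induction, $u_0',u_1',\dots$ are almost surely distinct. Their law does not depend on $\varepsilon$. With probability tending to one, the first $m_0$ steps therefore neither return to $B$ nor pass the stopping test.

Consequently, with probability tending to one given $\mathcal E$,
$$u_m'=v_m\quad(1\le m\le n+1),\qquad M_\varepsilon'>k+1.\tag{11}$$
By (8), the conditional density of $v_{k+1}$ is within $o(1)$ in $L^1$ of $P^k\Pi\varphi_\varepsilon$. This is a nonnegative combination of the $g_i$, with total mass tending to one in probability.

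**Step 3: non-convergence.** For $t>0$, Step 2 gives
$$\limsup_{\varepsilon\to0}\mathbb P\big(\mathcal E',\ \|u'_{k+2}-u'_{k+1}\|\le t\big)\le\mathbb E\Big[\mathbf 1_{\mathcal E}\max_i\int_{\|T(x)-x\|\le t}g_i\,dx\Big].$$
The right side tends to zero with $t$. The left side is at least the probability that $\mathcal E$ holds and the orbit converges.

**Step 4: identification of the cycle.** Let $G_f$ be the uniform limit of the Cesàro means of $P^m1$, with $G_f=0$ outside $\mathcal E$. It is a combination of the $g_O$. All coefficients are positive, since $1\ge g_O/\|g_O\|_\infty$. As in Step 3,
$$\lim_{t\to0}\limsup_{\varepsilon\to0}\mathbb P\big(\mathcal E\cap\mathcal E',\ G_f(u'_{k+1})\le t\big)=0.$$
The map $f\mapsto G_f$ is measurable, and $f,f'$ have the same law and are close in probability. Lusin's theorem gives $\|G_{f'}-G_f\|_\infty\to0$ in probability. Hence $\mathbb P(\mathcal E',G_{f'}(u'_{k+1})=0)\to0$. Almost surely on $\mathcal E$, therefore, $g_O(u_m)>0$ for some $O$ and some $m\ge1$.

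The map $T^{m-1}$ is continuous, and its preimages of null sets are null. So almost every point near $u_1$ belongs to $\mathcal B_O$. This determines $O$ uniquely. Since $v_1$ has a conditional density and tends to $u_1$ in probability, $v_{k+1}\in\mathcal B_O$ with probability tending to one given $\mathcal E$. The weights of the $g_i$ with $i\notin O$ thus vanish.

Apply Proposition 2 from time $k+1$. Since $\varepsilon^dk\to0$ and $\varepsilon^dn\to\infty$, (11) gives the asserted limit for the primed iteration. That iteration has the law of the original one. ∎

**Remark (Interpretation of Theorem 1).** Method 2 does not sample the fixed points according to $\Lambda$. It weights each of them by $g_O$, the frequency with which the non-convergent orbit passes nearby.

## 3. Application: Bias of the Reference Method for Dense Designs

### 3.1 Setting and rescaled model

We now let the designs depend on a mesh parameter $h\to0$, with the priors fixed. Constants $K$ do not depend on $h$.

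**Assumption 2 (Contractive solvers and regular designs).** Each $S_c$ is smooth on the closed cube and takes values in the interior of $\mathcal X_{c+1}$. The map $S_C\circ\dots\circ S_1$ is a contraction of modulus $\rho<1$ for $\|\cdot\|$. Each design has fill distance at most $Kh$ and at most $K$ points in any ball of radius $h$.

Let $u^\star=x_1^\star$ be the true coupled solution, and put
$$x_{c+1}^\star=S_c(x_c^\star),\qquad A_c=DS_c(x_c^\star),\qquad A=A_C\cdots A_1.$$
Then $\|A\|\le\rho$. We rescale by the size of the posterior standard deviation:
$$\tilde f_c(z)=h^{-\nu}\big(f_c(x_c^\star+h^\nu z)-x_{c+1}^\star\big),\qquad\Sigma_c(z)=\operatorname{Cov}\tilde f_c(z).$$
Tildes denote rescaled objects throughout. The $\tilde S_c$ are uniformly Lipschitz and converge locally uniformly to $z\mapsto A_cz$. Write $Q_k$ for the unit lattice cube with lower corner $k$. Let $D_c$ be the union of those contained in $\tilde{\mathcal X}_c$.

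**Assumption 3 (Locally homogeneous designs).** For $z$ uniform on any fixed cube, $\Sigma_c(z)$ converges in law to a random matrix $V_c$ whose law does not depend on the cube.

Grids satisfy this assumption. The proof uses the spectral description of lattice kriging [13].

**Lemma 4 (Grid designs).** If $X_c=h\mathbb Z^p\cap\mathcal X_c$, with $p=d_c$, then $V_c=v(t)B$. Here $B\succ0$ depends only on the prior, $t$ is uniform on $[0,1]^p$, and
$$v(t)=\int_{[-\pi,\pi]^p}\min_{y\in\mathbb C}\sum_{k\in\mathbb Z^p}\frac{|e^{2\pi ik\cdot t}-y|^2}{|\xi+2\pi k|^{2\nu+p}}\,d\xi.$$

*Proof.* Let $x_0$ be a grid node at distance at least $K^{-1}$ from the boundary. The prior field $t\mapsto h^{-\nu}f_c(x_0+ht)$ has spectral density
$$s_h(\xi)=\sum_jb_jB_j(h^2l_j^{-2}+|\xi|^2)^{-\nu-p/2}\preceq s_0(\xi)=B|\xi|^{-2\nu-p},$$
where $b_j,l_j>0$ and $B=\sum_jb_jB_j$. Its posterior variance at $t$, in direction $e$, is the least squared $L^2(s_h)$ distance from $e^{i\xi\cdot t}e$ to trigonometric polynomials with frequencies in $(X_c-x_0)/h$.

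For a lower bound, allow all periodic functions. For $\xi\in[-\pi,\pi]^p$,
$$s_h(\xi+2\pi k)\succeq(1+Kh^2|\xi|^{-2})^{-\nu-p/2}s_0(\xi+2\pi k).$$
Pointwise minimization and monotone convergence give the lower limit $v(t)\,e^\top Be$.

For an upper bound, use $s_h\preceq s_0$. The periodic minimizer for $s_0$ has the form $we$ with $w$ scalar. The competitor $w=1$ has finite cost, so $w-1\in L^2([-\pi,\pi]^p,|\xi|^{-2\nu-p}d\xi)$. Smooth periodic functions vanishing near $0$ are dense in this space. They can be approximated in $C^1$ by trigonometric polynomials vanishing at $0$, and hence in the weighted norm because $\nu<1$. The frequency sets exhaust $\mathbb Z^p$, which gives the matching upper limit.

Both bounds are uniform in $x_0$. For $z$ uniform on a cube, the fractional part of $(x_c^\star+h^\nu z)/h$ becomes uniform in total variation. ∎

**Lemma 5 (Rescaled surrogates).** Under Assumptions 1 and 2, $\tilde f_c$ is rough on $D_c$ at scale $a=h^{1-\nu}$, with $K_0$ independent of $h$. Moreover, $\sup|\mathbb E\tilde f_c-\tilde S_c|\to0$, and $\Sigma_c(z)$ is comparable to $\langle\operatorname{dist}(z,\tilde X_c)\rangle^{2\nu}I$. For each fixed cube $Q$,
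$$\iint_{Q\times Q}\big\|\operatorname{Cov}(\tilde f_c(z),\tilde f_c(z'))\big\|^2\,dz\,dz'\to0.\tag{12}$$

*Proof.* The posterior mean $\mu_c$ is the orthogonal projection of $S_c\in H$ onto the span of the kernel sections at the design points. These projections converge strongly to the identity. Since $S_c-\mu_c$ vanishes on the design, (1) gives $\|S_c-\mu_c\|_\infty=o(h^\nu)$.

The bound on prior increments and (1) give $\mathbb E|\tilde f_c(z)-\tilde f_c(z')|^2\le K(|z-z'|/a)^{2\nu}$. Comparison with a nearest design point gives the upper bound on $\Sigma_c$. Together with the estimate on the mean, this also bounds the mean squared increments by $K$ on unit cubes. The lower bounds follow from (3) with $r\le h$.

For (12), consider the prior increment $\Delta(x)$ between $x$ and a nearest design point. It is the sum of the centered posterior field and an independent field. Its covariance operator therefore dominates the posterior one, and has at least as large a Hilbert–Schmidt norm.

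Second derivatives of the kernel are $O(|x|^{2\nu-2})$. After rescaling, the covariance of $\Delta$ is thus bounded by $K$ everywhere, and by $K(a/|z-z'|)^{2-2\nu}$ when $|z-z'|\ge Ka$. Dominated convergence proves (12). ∎

The comparison for $\Sigma_c$, the inequality $\nu d_{c+1}<d_c$ and the portmanteau theorem show that $V_c$ is bounded and satisfies
$$\mathbb E(\det V_c)^{-1/2}<\infty,\qquad\mathbb P(V_c\preceq tI)>0\quad\text{for all }t>0.\tag{13}$$

### 3.2 Limit law of the coupled output

**Limiting objects.** Take the $V_c$ independent, and independent of standard Gaussian vectors $N_c$, which are also mutually independent. Define
$$\zeta=\sum_{c=1}^CA_C\cdots A_{c+1}V_c^{1/2}N_c.$$
Given the $V_c$, this vector is Gaussian with covariance $\Sigma\succeq V_C$. By (13), its density $p_\zeta$ is bounded, continuous and positive. Let $p_{\rm inv}$ be the density of $\sum_{j\ge0}A^j\zeta_j$, for independent copies $\zeta_j$ of $\zeta$. Set
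$$p_{\rm fix}(z)=|\det(I-A)|\,p_\zeta((I-A)z),\qquad p_{\rm stop}(z)=J^{-1}p_{\rm inv}(z)\,p_\zeta((I-A)z),$$
where $J$ is the normalizing constant.

**Theorem 2 (Dense-design limit).** Under Assumptions 1–3, with probability tending to one, $\mathcal E$ holds and Proposition 1 gives a single density $g$. The rescaled fixed-point measure $\tilde\Lambda$ converges vaguely in probability to $|\det(I-A)|^{-1}p_{\rm fix}\,dz$. For any starting points $u_0\in\mathcal U\setminus X_1$, possibly depending on $h$,
$$\lim_{h\to0}\ \lim_{\varepsilon\to0}\ \operatorname{Law}\Big(\Big(\frac{\varepsilon}{h^\nu}\Big)^dM_\varepsilon,\ \frac{u_{M_\varepsilon}-u^\star}{h^\nu}\ \Big|\ \mathcal E\Big)=\mathrm{Exp}(\omega J)\otimes p_{\rm stop}(z)\,dz.$$

*Proof.* Each $f_c-S_c$ vanishes on the design. By (1) and Kolmogorov's criterion, it is bounded in probability in $C^{\nu/2}$, so it tends to zero uniformly in probability. Let $\mathcal E_h\subset\mathcal E$ be the event that every $\|f_c-S_c\|_\infty$ is at most half the distance from $S_c(\mathcal X_c)$ to $\partial\mathcal X_{c+1}$. Then $\mathbb P(\mathcal E_h)\to1$. For small $h$, on $\mathcal E_h$, the image of $\tilde f_c$ lies at distance at least $h^{-\nu}/K$ from the complement of $D_{c+1}$.

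**Step 1: uniform bounds on the transport operator.** Let $P^c_{l,k}:C^\alpha(Q_k)\to C^\alpha(Q_l)$ be transport by $\tilde f_c$ from $Q_k$ to $Q_l$. Set it to zero if $Q_k\not\subset D_c$.

By Lemma 2, its norm into $C^\beta$ has bounded expectation. Its norm into $L^1$ is at most $\mathrm{Leb}\{z\in Q_k:\tilde f_c(z)\in Q_l\}$. Gaussian tails, (6) and Hölder's inequality give
$$\mathbb E\|P^c_{l,k}\|\le K\exp\big(-|l-\tilde S_c(k)|^2/K\big).\tag{14}$$

Let $\mathbb B$ be the Banach space of functions given cube by cube on $\mathbb R^d$, with norm $\sum_ke^{\|k\|}\|\varphi\|_{C^\alpha(Q_k)}$. On $\mathbb B$, define
$$\hat P=\sum_{k_1,\dots,k_{C+1}}P^C_{k_{C+1},k_C}\cdots P^1_{k_2,k_1}.$$
On $\mathcal E_h$, this is transport by $\tilde T$ for functions supported in $D_1$.

For a nonzero term, put $e_c=k_{c+1}-\tilde S_c(k_c)$. Assumption 2 gives
$$\|k_{C+1}\|\le\rho\|k_1\|+K\sum_c|e_c|,\qquad\sum_c|k_c|\le K\Big(\|k_1\|+\sum_c|e_c|\Big).$$
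By independence and (14), the expected norm of that term on $\mathbb B$ is at most
$$Ke^{\|k_{C+1}\|-\|k_1\|}e^{-\sum_c|e_c|^2/K}\le Ke^{-\sum_c|k_c|/K}.\tag{15}$$
This bound is summable and does not depend on $h$.

**Step 2: convergence in operator norm.** Fix a block $R_h=P^c_{l,k}$. Let $R$ be the corresponding block of the Markov transition $z\mapsto A_cz+V_c^{1/2}N_c$. For $\varphi\in C^\alpha(Q_k)$ and smooth $\psi$ supported inside $Q_l$,
$$\int\psi R_h\varphi=\int_{Q_k}\varphi(z)\psi(\tilde f_c(z))\,dz.$$
Its mean tends to $\int\psi R\varphi$, by Assumption 3 and Lemma 5. Its variance tends to zero by (12), because jointly Gaussian vectors satisfy
$$|\operatorname{Cov}(\psi(Y),\psi(Y'))|\le K\|\nabla\psi\|_\infty^2\|\operatorname{Cov}(Y,Y')\|.$$
The unit ball of $C^\alpha$ is totally bounded in the supremum norm. Hence $\sup_{\|\varphi\|_\alpha\le1}|\int\psi(R_h-R)\varphi|\to0$ in probability. The uniform bound on $\mathbb E\|R_h\|_{\alpha\to\beta}$ also shows that $R$ maps $C^\alpha$ boundedly into $C^\beta$.

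By compactness of $C^\beta\subset C^\alpha$, for every $t>0$ there are finitely many test functions $\psi_i$ such that
$$\|y\|_\alpha\le t\|y\|_\beta+\sum_i\Big|\int\psi_iy\Big|\qquad(y\in C^\beta).$$
It follows that $\|R_h-R\|_{\alpha\to\alpha}\to0$ in probability. By (15), $\hat P$ converges in probability, in operator norm on $\mathbb B$, to
$$P_\infty\varphi(y)=\int p_\zeta(y-Az)\varphi(z)\,dz.$$
This operator is compact, being a norm-convergent sum of compact operators.

**Step 3: the invariant density.** The operator $P_\infty$ preserves integrals, so $1$ is an eigenvalue. For $\varphi\in\mathbb B$, the iterates $P_\infty^m\varphi$ are bounded in $L^1$ and converge as measures to $(\int\varphi)p_{\rm inv}$. Thus $1$ is algebraically simple, $p_{\rm inv}\in\mathbb B$, and the rest of the spectrum lies in a smaller disc.

Separated parts of the spectrum and their projections are stable under small perturbations in norm [12, Chapter IV, §3]. With probability tending to one, $\hat P$ therefore has only one eigenvalue, counted with multiplicity, outside a fixed disc of radius less than $1$. Its spectral projection converges to that of $P_\infty$.

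On $\mathcal E_h$, the rescaled densities $\tilde g_i$ are linearly independent elements of $\mathbb B$ permuted by $\hat P$. So there is only one, and
$$\|\tilde g-p_{\rm inv}\|_{\mathbb B}\to0\quad\text{in probability}.\tag{16}$$

**Step 4: the fixed-point measure.** A change of variables shows that $\tilde\Lambda$ is the measure given by Lemma 3 for $\tilde T$. On $\mathcal E_h$, points outside $D_1$ move by more than $1$ under $\tilde T$. They do not contribute to $L_\varphi$ on the unit ball.

Let $\varphi$ be continuous, with support meeting $N$ unit cubes. Split $\varphi\,dz$ according to the cubes visited under the first $C-1$ surrogates. Apply Lemma 1 conditionally to each piece, and sum using (14). This gives
$$\mathbb E\big[\mathbf 1_{\mathcal E_h}\|L_\varphi\|_{C^\beta(B(0,1))}\big]\le KN\|\varphi\|_\infty.\tag{17}$$
Let $j_t$ be a mollifier of radius $t<1$. By (17), $\tilde\Lambda(\varphi)=L_\varphi(0)$ differs from $\int\varphi(z)j_t(\tilde T(z)-z)\,dz$ by $O(t^\beta)$ in mean on $\mathcal E_h$, uniformly in $h$. By Step 2 and approximation by product functions, the latter integral converges in probability to
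$$\iint\varphi(z)j_t(y-z)p_\zeta(y-Az)\,dy\,dz.$$
Letting $t\to0$ proves the vague convergence of $\tilde\Lambda$.

By (17), $\mathbb E[\mathbf 1_{\mathcal E_h}\tilde\Lambda(Q_k)]\le K$ for every $k$. On $Q_k$, a function in $\mathbb B$ is bounded by $e^{-\|k\|}$ times its norm. With (16), these two facts give
$$\tilde g\,\tilde\Lambda\longrightarrow Jp_{\rm stop}(z)\,dz$$
weakly in probability, including total mass. Finally, $\Lambda(g)=h^{-\nu d}\tilde\Lambda(\tilde g)$, and Theorem 1 completes the proof. ∎

**Remark (Interpretation of Theorem 2).** The iterates fluctuate on the scale $h^\nu$, far beyond the correlation length $h$. They behave like the chain $z_{m+1}=Az_m+\zeta_m$ with fresh noise at each step. Stopping at $z$ requires a visit to $z$, followed by a step that lands there again. These two requirements give the two factors of $p_{\rm stop}$.

### 3.3 Comparison with the constant-offset scheme

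At zero tolerance, Method 3 returns the first component of a solution of
$$y_{c+1}=\mu_c(y_c)+\delta_c,\qquad y_c\in\mathcal X_c,\qquad y_{C+1}=y_1.\tag{18}$$
The offsets $\delta_c$ are independent centered Gaussian vectors, with the posterior covariances at deterministic points. This constant-offset form is the one analyzed in [1].

**Corollary 1 (Persistent disagreement and bias).** Under Assumptions 1–3:

1. For any independent centered Gaussian offsets with covariances $O(h^{2\nu})$, the law of $h^{-\nu}(y_1-u^\star)$ stays at a positive Lévy–Prokhorov distance from $p_{\rm stop}$ as $h\to0$.
2. If $d=1$, then $\int_{|z|>t}p_{\rm stop}<\int_{|z|>t}p_{\rm fix}$ for every $t>0$.

*Proof.* Contractivity and $\|\mu_c-S_c\|_\infty=o(h^\nu)$ give $y_c-x_c^\star=O_{\mathbb P}(h^\nu)$. Taylor expansion of (18) yields
$$h^{-\nu}(y_1-u^\star)=(I-A)^{-1}\sum_cA_C\cdots A_{c+1}h^{-\nu}\delta_c+o_{\mathbb P}(1).$$
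These laws are tight, and all their limits are Gaussian, possibly degenerate. It suffices to show that $p_{\rm stop}$ is not Gaussian.

Write $\phi(z;W)$ for the centered Gaussian density with covariance $W$. Then $p_{\rm inv}=\mathbb E\phi(\cdot;W)$ and $p_{\rm fix}=\mathbb E\phi(\cdot;W')$, where $W$ and $W'=(I-A)^{-1}\Sigma(I-A)^{-\top}$ are bounded and may be taken independent. We have
$$\phi(z;W)\phi(z;W')=\phi(0;W+W')\,\phi(z;\Gamma),\qquad\Gamma=(W^{-1}+W'^{-1})^{-1}.$$
So $p_{\rm stop}$ is a mixture of centered Gaussians, under a law equivalent to that of $(W,W')$.

If this mixture were Gaussian, comparison of second and fourth moments in each direction would make $\Gamma$ constant. A sum of independent variables is constant only if each term is. Hence $W'$, then $\Sigma$, and then $V_C$ would be constant. This contradicts (13).

For $d=1$, the ratio $p_{\rm stop}/p_{\rm fix}$ is proportional to $p_{\rm inv}$. This is a mixture of centered Gaussian densities, so it decreases strictly in $|z|$. The second assertion follows. ∎

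**Remark (Role of the threshold $\nu=1$).** Suppose instead that $\nu>1$, and keep Assumption 2. The $f_c$ are then bounded in probability in some $C^{1+t}$, by Anderson's inequality and the bound $\|\mu_c\|_H\le\|S_c\|_H$. They interpolate $S_c$ on the design, so they converge to it in $C^1$ in probability. With probability tending to one, $T$ is a contraction and $M_\varepsilon=O(\log(1/\varepsilon))$. The benchmark of [1] lies in this regime.

### 3.4 Analytical benchmark with the exponential kernel

Take $C=d=1$, the kernel $\frac12e^{-|x-x'|}$, a grid of mesh $h$, and $S_1'(u^\star)=0$. The limiting interpolation error in Lemma 4 is a Brownian bridge, so $V_1=t(1-t)$ with $t$ uniform. Then
$$p_{\rm fix}(z)=p_{\rm inv}(z)=p_\zeta(z)=\Psi(2|z|),\qquad\Psi(w)=\int_w^\infty e^{-s^2/2}\,ds.$$
Indeed, $p_\zeta$ and $\Psi(2|\cdot|)$ are symmetric and sub-Gaussian, and both have moment $k!/(2^k(2k+1))$ of order $2k$. Integration by parts gives
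$$J=\int_0^\infty\Psi^2=\sqrt\pi(\sqrt2-1),\qquad\int_0^\infty w^2\Psi(w)^2\,dw=\tfrac23\sqrt\pi\big(\sqrt2-\tfrac54\big).$$
Therefore
$$\operatorname{Var}(p_{\rm fix})=\frac16,\qquad\operatorname{Var}(p_{\rm stop})=\frac{3-\sqrt2}{24}.$$
Method 2 thus reports about $39.6\%$ of the variance of the fixed points. Its iteration count is asymptotically $\sqrt h/(2J\varepsilon)$ times a standard exponential variable. For $h=1/200$ and $\varepsilon=10^{-8}$, which match the larger design size and the tolerance in [1], this scale is about $5\times10^6$ iterations.

## 4. Conclusion

This work has determined the output of trajectory-conditioned sampling for coupled Matérn surrogates with $\nu<1$. The iteration does not converge, and the stopping test weights the fixed points by an invariant density of the sampled map. For contractive solvers and dense grids, the iteration count is exponential on the scale $(h^\nu/\varepsilon)^d$, and the rescaled output has density proportional to $p_{\rm inv}\,p_{\rm fix}$. This law differs from that of every Gaussian constant-offset scheme on the same scale. For a scalar interface, it understates every two-sided tail probability of the fixed points. Exact posterior sampling is therefore not enough to make the method a reliable reference for rough kernels.

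The tolerance is sent to zero before the mesh, and no rate is claimed for either limit. The critical smoothness $\nu=1$ and couplings with $\nu d_{c+1}\ge d_c$ are not treated.
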